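\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=\textup{(\roman*)},leftmargin=*}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pref}{\succsim}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\title{Core Stability in the Temporary Exchange Problem:\\ Existence and Complexity under the Responsive Set Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a temporary exchange, each agent ranks the houses she may receive and the tenants who may receive her own house. Aziz and Lee showed how to compute an allocation that is individually rational and Pareto optimal with respect to the responsive set extension. They asked whether the corresponding core is non-empty when the rankings have ties, and how hard it is to find an allocation in it. We answer both questions. Under this extension, for arbitrary weak orders, some allocation is simultaneously individually rational, Pareto optimal and core stable. If only coalitions of at most two agents may block, such an allocation can be computed in polynomial time. Once coalitions of three agents may block, the problem is PPAD-complete. The existence proof also shows that the ordinary core is non-empty when all agents compare houses first and tenants second, with ties allowed in both rankings.
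\end{abstract}

\section{Introduction}

In the housing market of \citet{SS74}, agents who own one house each trade without money. The core of this market is non-empty, and Gale's Top Trading Cycle (TTC) algorithm finds an allocation in it. Indifferences cause no difficulty for these two facts, since ties can be broken arbitrarily.

An owner who expects to get her house back also cares about who stays in it. \citet{AL18} model this situation as the \emph{temporary exchange problem}; a closely related model is due to \citet{LT18}. With unrestricted preferences, the core can be empty and Pareto optimal allocations are NP-hard to find. The main positive result of \citet[Proposition~6]{AL18} concerns the \emph{responsive set extension} (RS), in which an outcome is at least as good as another if both its house and its tenant are at least as good. It states that an RS individually rational and RS Pareto optimal allocation can be computed in polynomial time.

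That result offers no protection against deviations by groups. Aziz and Lee observe that TTC or its mirror image gives such protection if all house rankings are strict or all tenant rankings are strict. Later, \citet{KM23} proved that the strong core is non-empty when all agents are lexicographic in the same component, again with a strict primary ranking. \citet{Wang26} determines domains on which TTC retains its incentive and efficiency properties. \citet{Fle14} studies flows in networks whose vertices rank incoming and outgoing arcs, under a different notion of blocking. Ties cannot simply be broken in a temporary exchange, because an agent who is indifferent between two houses may deviate to get a better tenant. To our knowledge, the two questions that conclude the paper of Aziz and Lee have remained open. Is the RS core non-empty under weak preferences? If so, can one of its allocations be found efficiently?

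\paragraph{Contributions}
Our main result, Proposition~\ref{prop:main}, adds stability to the guarantee of Aziz and Lee. For arbitrary weak orders over houses and tenants, there is an allocation that is RS individually rational, RS Pareto optimal and RS core stable. Their polynomial-time guarantee extends to stability against coalitions of at most two agents. It does not extend to larger coalitions unless all problems in PPAD can be solved in polynomial time: finding an allocation that no coalition of at most three agents RS-blocks is PPAD-complete, and so is finding an RS core stable allocation.

We obtain existence from a statement about the ordinary core, which we show to be non-empty whenever all preferences satisfy a condition that we call \emph{house-led}. The proof uses a fixed point at which trading cycles are filled one arc at a time, in reverse order. As a further consequence, the known non-emptiness of the core for house-predominant preferences extends to rankings with ties.

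\section{Temporary Exchange Problem}

We use the model of \citet{AL18}. An instance consists of
\begin{itemize}
\item a set $N=\{1,\ldots,n\}$ of agents and a set $H$ of $n$ houses;
\item a bijection $e:N\to H$, where $e(i)$ is the house owned by $i$;
\item for each agent $i$, a weak order $\pref_i$ on the set $H\times N$ of \emph{outcomes}, with strict part $\succ_i$.
\end{itemize}
An \emph{allocation} is a bijection $p:N\to H$. The \emph{tenant} of $i$ is $p^{-1}(e(i))$, and her outcome is $p[i]=(p(i),p^{-1}(e(i)))$. An agent who keeps her house is her own tenant.

In a \emph{responsive instance}, agent $i$ instead has a weak order $\pref_i^H$ on $H$ and a weak order $\pref_i^N$ on $N$. Outcomes are compared by the transitive but possibly incomplete relation
\[
(h,t)\pref_i^{RS}(h',t')\iff h\pref_i^H h'\ \text{ and }\ t\pref_i^N t'.
\]
The comparison is strict, written $\succ_i^{RS}$, if at least one of its two parts is strict.

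We represent trades in the complete digraph on $N$, loops included. The arc $(i,j)$ means that $i$ receives $e(j)$. A \emph{cycle} is a directed cycle on distinct agents, possibly a loop. If $i$ has predecessor $t$ and successor $j$ on a cycle $C$, we write $C[i]=(e(j),t)$.

\section{Properties of allocations}

An allocation $p$ is \emph{individually rational} (IR) if $p[i]\pref_i(e(i),i)$ for all $i$. It is \emph{Pareto optimal} (PO) if no allocation makes every agent weakly better off and some agent strictly better off.

A non-empty coalition \emph{blocks} $p$ if it can redistribute its own houses so that each member obtains a strictly better outcome than under $p$. The allocation is \emph{core stable} if no coalition blocks it, and \emph{$k$-stable} if no coalition of at most $k$ agents blocks it. A redistribution decomposes into cycles. It therefore suffices to exclude \emph{blocking cycles}, that is, cycles $C$ with $C[i]\succ_i p[i]$ for all $i\in C$.

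Replacing $\pref_i$ by $\pref_i^{RS}$ defines \emph{RS-IR}, \emph{RS-PO}, \emph{RS-blocking}, \emph{RS core stability} and \emph{RS $k$-stability}. An RS core stable allocation need not be RS-IR, since an agent's outcome may be incomparable with keeping her house.

\section{Core stability}

We call a weak order $\pref_i$ on $H\times N$ \emph{house-led} if, for all $h,h'\in H$ and $t,t'\in N$,
\begin{equation}\label{eq:led}
(h',t')\pref_i(h,t)\quad\Longrightarrow\quad(h',t)\pref_i(h,t).
\end{equation}
In words, taking the house from a weakly better outcome while keeping one's tenant does no harm. Examples are lexicographic orders that compare houses first, with or without ties, and orders represented by $\min\{\varphi(h),\psi(t)\}$ for real-valued functions $\varphi$ and $\psi$.

\subsection{Existence of core stable allocations}

\begin{proposition}\label{prop:exist}
If all preferences are house-led, then a core stable allocation exists, and the problem of finding one is in PPAD.
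\end{proposition}

As in \citet{Sca67} and \citet{SS74}, we look for utility thresholds that no cycle can beat, together with a fractional allocation that we then round. Rounding can give an agent her house from one cycle and her tenant from another, and the combination can be worse than both. We arrange the fractional allocation so that this only happens when the house comes from the weakly better cycle. Condition~\eqref{eq:led} then applies.

\paragraph{Scores}
Give the $n^2$ arcs the distinct weights $2^0,\ldots,2^{n^2-1}$, and let $\omega(C)$ be the weight of cycle $C$. Let $r_i(o)\in\{1,\ldots,n^2\}$ be the number of outcomes $o'$ with $o\pref_i o'$. Put $B=2^{n^2}$ and $M=n^2B$. For $i\in C$, define the \emph{score}
\[
u_i(C)=B\,r_i(C[i])-\omega(C)\in\{1,\ldots,M-1\}.
\]
The weight $\omega(C)$ lies between $1$ and $B-1$ and determines $C$. Hence distinct cycles through $i$ have distinct scores, and
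\begin{equation}\label{eq:score}
C[i]\succ_i C'[i]\quad\Longrightarrow\quad u_i(C)\ge u_i(C')+1.
\end{equation}
For a vector of thresholds $v\in[0,M]^N$, define the \emph{margins}
\[
m_C(v)=\min_{i\in C}\,(u_i(C)-v_i),\qquad m(v)=\max_C m_C(v).
\]

\paragraph{Flows}
Let $K=4(n+3)$. For a cycle $C$ and an agent $j\in C$, put
\[
\lambda_{C,j}(v)=K\max\bigl\{0,\ \min\{m_C(v),\ v_j+1-u_j(C)\}\bigr\}.
\]
The pair $(C,j)$ is \emph{active} if $\lambda_{C,j}(v)>0$. This means that $u_i(C)>v_i$ for all $i\in C$ and that $u_j(C)<v_j+1$. As scores are distinct integers, for each $j$ there is at most one active pair $(C,j)$.

List the arcs of $C$ backwards from $j$ as $c_1,\ldots,c_\ell$, so that $c_1$ enters $j$ and $c_\ell$ leaves $j$. Writing $\lambda=\lambda_{C,j}(v)$, the pair $(C,j)$ sends a flow of
\[
\min\{1,\max\{0,\lambda-k+1\}\}\ \text{ on $c_k$ for $k<\ell$},\qquad
\max\{0,\lambda-\ell+1\}\ \text{ on $c_\ell$}.
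\]
Every agent of $C$ other than $j$ is left by some arc $c_k$ with $k<\ell$ and is entered by $c_{k+1}$. This gives the key property:
\begin{quote}
$(*)$ If $(C,j)$ sends positive flow into an agent $i\ne j$, then it sends a full unit on the arc of $C$ that leaves $i$.
\end{quote}
Add up the flows of all pairs. Let $\fin_i(v)$ and $\fout_i(v)$ be the totals entering and leaving $i$, with a loop counted in both. Finally, define $F:[0,M]^N\to[0,M]^N$ by
\begin{align*}
d_i(v)&=\fin_i(v)+\fout_i(v)-2+K\max\{0,m(v)-1/4\},\\
F_i(v)&=\min\{M,\max\{0,v_i+d_i(v)\}\}.
\end{align*}

\begin{lemma}\label{lem:round}
Suppose that all preferences are house-led. Let $\eps=1/(6n^3)$ and $\|F(v)-v\|_\infty\le\eps$. Call an arc \emph{heavy} if its total flow at $v$ exceeds $2n\eps$. Then some allocation uses only heavy arcs, and every such allocation is core stable.
\end{lemma}

\begin{proof}
We omit the argument $v$.

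We first show that $m<1/4$. Suppose otherwise, and choose $C$ and $j\in C$ with $m=m_C=u_j(C)-v_j$. If $m\le1/2$, then $\lambda_{C,j}\ge K/4=n+3$, so $\fout_j\ge4$. If $m>1/2$, the last term of $d_j$ is at least $4$. In both cases $d_j\ge2$. Since $v_j<u_j(C)\le M-1$, we get $F_j-v_j\ge1$, a contradiction.

The loop at $i$ has score at least $1$, so $m<1/4$ gives $v_i>3/4$. Thus $d_i<-\eps$ would imply $F_i-v_i<-\eps$. If $d_i>\eps$, then $i$ lies on the cycle of an active pair, so $v_i<M-1$ and $F_i-v_i>\eps$. Both are impossible. Hence
\begin{equation}\label{eq:load}
|\fin_i+\fout_i-2|\le\eps\qquad\text{for all }i.
\end{equation}

We next bound the two terms separately. Suppose that $\fout_i<1$. By $(*)$, only an active pair of the form $(C,i)$ can send flow into $i$, and there is at most one. If $C$ is not a loop, it sends at most one unit into $i$. If $C$ is a loop, it sends at most $\fout_i<1$. So $\fin_i\le1$, and \eqref{eq:load} gives $\fout_i\ge1-\eps$. This lower bound therefore holds for every agent, and then \eqref{eq:load} gives $\fin_i\le1+2\eps$ for every agent. Moreover, $\sum_i\fout_i=\sum_i\fin_i$, so both sums are at most $n+n\eps/2$. Subtracting the lower bounds for the other agents yields $\fout_i\le1+2n\eps$.

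For a non-empty set $X\subseteq N$, the heavy arcs with tail in $X$ carry at least
\[
|X|(1-\eps-2n^2\eps)\ge|X|-3n^3\eps=|X|-1/2.
\]
Fewer than $|X|$ heads can receive at most $(|X|-1)(1+2\eps)\le|X|-2/3$. By Hall's theorem, some allocation uses only heavy arcs.

Let $p$ be any such allocation, and fix an agent $i$. The arc of $p$ entering $i$ receives flow from an active pair $(C_i,j)$, and $u_i(C_i)>v_i$. We claim that $p[i]\pref_i C_i[i]$.
\begin{itemize}
\item Suppose that $j\ne i$. By $(*)$, the arc of $C_i$ leaving $i$ carries at least one unit. As $\fout_i\le1+2n\eps$, no other arc leaving $i$ is heavy. So $p[i]=C_i[i]$.
\item Suppose that $j=i$. The arc of $p$ leaving $i$ lies on the cycle $C'$ of some active pair. We have $u_i(C')>v_i>u_i(C_i)-1$, so $u_i(C')\ge u_i(C_i)$. By \eqref{eq:score}, $C'[i]\pref_i C_i[i]$. The outcome $p[i]$ consists of the house of $C'[i]$ and the tenant of $C_i[i]$, so the claim follows from \eqref{eq:led}.
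\end{itemize}
If a cycle $D$ blocked $p$, then the claim and \eqref{eq:score} would give $u_i(D)\ge u_i(C_i)+1>v_i+1$ for all $i\in D$. This contradicts $m<1/4$.
\end{proof}

The definition of $F$ involves exponentially many cycles. The next two lemmas show that it can nevertheless be evaluated efficiently.

\begin{lemma}\label{lem:cycle}
For each $i$, let $A_i\subseteq H\times N$ be such that whenever $(h,t),(h',t')\in A_i$, at least one of $(h',t)$ and $(h,t')$ is in $A_i$. In polynomial time, one can find a minimum-weight cycle $C$ with $C[i]\in A_i$ for all $i\in C$, or report that there is none.
\end{lemma}

\begin{proof}
Form an auxiliary digraph whose vertices are the arcs, with their weights. Put an edge from $(t,i)$ to $(i,j)$ if $(e(j),t)\in A_i$. Every cycle of the required kind gives a directed cycle of the same weight in this digraph. Find a directed cycle of minimum weight by shortest path computations.

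Suppose that it has two distinct edges $(t,i)\to(i,j)$ and $(t',i)\to(i,j')$ at the same agent $i$. By the hypothesis and symmetry, we may assume that $(t,i)\to(i,j')$ is also an edge. This edge closes a directed cycle on a subset of the same vertices that omits $(i,j)$, contradicting minimality. So no agent is repeated.
\end{proof}

The hypothesis holds for every upper contour set of a house-led order. It also holds for $\{o:o\succ_i^{RS}p[i]\}$: combine the weakly better of the two houses with the tenant of the other outcome. Hence core stability for house-led preferences and RS core stability can both be verified in polynomial time.

\begin{lemma}\label{lem:eval}
The map $F$ is $(1+(4n+1)K)$-Lipschitz in the maximum norm. If all preferences are house-led, it can be evaluated at rational points in polynomial time.
\end{lemma}

\begin{proof}
The margins are $1$-Lipschitz. So the contribution of one pair to $\fin_i+\fout_i$ is $2K$-Lipschitz. Given two points, at most $2n$ pairs are active at either of them. The Lipschitz bound follows.

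If $(C,j)$ is active, then $u_j(C)=\lfloor v_j\rfloor+1$. The residue of this number modulo $B$ determines $\omega(C)$, whose binary digits list the arcs of $C$. We can therefore find all active pairs and their flows.

It remains to compute $m(v)$. For rational $\mu$, put $\theta_i=\lceil v_i+\mu\rceil$ and $\rho_i(s)=\lceil(\theta_i+s)/B\rceil$. Then $m_C(v)\ge\mu$ if and only if $r_i(C[i])\ge\rho_i(\omega(C))$ for all $i\in C$. As $s$ runs from $1$ to $B-1$, each $\rho_i(s)$ is non-decreasing and changes at most once. So we can list the at most $n+1$ vectors $\rho(s)$. For each of them, apply Lemma~\ref{lem:cycle} to the sets $\{o:r_i(o)\ge\rho_i(s)\}$ and test whether the resulting cycle has margin at least $\mu$.

If some $C$ has margin at least $\mu$, then the cycle $C'$ found for $\rho(\omega(C))$ has $\omega(C')\le\omega(C)$. It passes the test by monotonicity of $\rho$. We can thus decide whether $m(v)\ge\mu$. Since $m(v)=s-v_i$ for some agent $i$ and integer $s\in[1,M]$, one binary search per agent determines $m(v)$.
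\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
By Brouwer's theorem, $F$ has a fixed point, and Lemma~\ref{lem:round} turns it into a core stable allocation.

For the second claim we use the following standard fact \citep{Pap94,EY10}. For self-maps of a box that can be evaluated in polynomial time and whose Lipschitz constants have polynomially many bits, finding a point that is moved by at most a given rational $\eps>0$ is in PPAD. By Lemma~\ref{lem:eval}, this applies to $F$. Given such a point for $\eps=1/(6n^3)$, the allocation of Lemma~\ref{lem:round} is found by bipartite matching.
\end{proof}

\subsection{Coalitions of at most two agents}

For pairs, the fixed point can be replaced by a stable partition. Consider a graph in which every vertex $i$ strictly ranks its neighbours and ranks itself last. A \emph{stable partition} is a permutation $\pi$ that maps each vertex to itself or to a neighbour, such that
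\begin{itemize}
\item every $i$ ranks $\pi(i)$ at least as high as $\pi^{-1}(i)$;
\item there is no edge $\{i,j\}$ for which $i$ ranks $j$ above $\pi^{-1}(i)$ and $j$ ranks $i$ above $\pi^{-1}(j)$.
\end{itemize}
\citet{Tan91} proved that a stable partition always exists and can be found in polynomial time; see also \citet{GM24}.

\begin{proposition}\label{prop:pairs}
If all preferences are house-led, a $2$-stable allocation can be computed in polynomial time.
\end{proposition}

\begin{proof}
Join two agents by an edge if both strictly prefer swapping with each other to keeping their houses. Let $i$ rank her neighbours $j$ by the outcomes $(e(j),j)$, breaking ties arbitrarily. Compute a stable partition $\pi$ and put $p(i)=e(\pi(i))$.

Let $t=\pi^{-1}(i)$. The first condition gives $(e(\pi(i)),\pi(i))\pref_i(e(t),t)$. By \eqref{eq:led},
\[
p[i]=(e(\pi(i)),t)\pref_i(e(t),t)\pref_i(e(i),i).
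\]
So no single agent blocks. If two agents both gained by swapping, they would be neighbours, and each would rank the other above her predecessor. The second condition excludes this.
\end{proof}

\subsection{Complexity of RS core stability}

We now show that coalitions of three agents make the problem hard.

\begin{proposition}\label{prop:hard}
Finding an RS $3$-stable allocation of a responsive instance is PPAD-hard. This holds even if, for each agent, one of her two rankings has only two indifference classes.
\end{proposition}

Several fractional stability problems are known to be PPAD-hard \citep{KPRST13}. Here the solutions are integral, and we encode values by the number of trades between groups of similar agents. We reduce from the following problem, which is PPAD-complete by \citet[Theorem~2.1]{DFHM22}.

\medskip
\noindent\textbf{Name}: \textsc{Pure-Circuit}.

\noindent\textbf{Instance}: A set of nodes and a set of gates. A NOR gate has two input nodes and one output node. A PURIFY gate has one input node and two output nodes. Each node is an output of exactly one gate.

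\noindent\textbf{Task}: Give each node a value in $\{0,1,\bot\}$ subject to the following rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. At least one output of a PURIFY gate is in $\{0,1\}$, and if the input is in $\{0,1\}$, then both outputs equal it.

\paragraph{Groups and rings}
The agents are partitioned into \emph{groups}, each of \emph{house type} or \emph{tenant type}. A \emph{ring} is a cyclic sequence of two or three distinct groups. Two groups share at most one ring, and each group strictly ranks the rings it lies on. For a member of a group $P$ on a ring $R$, the \emph{$R$-houses} are those owned by the group after $P$ on $R$. The \emph{$R$-tenants} are the members of the group before $P$ on $R$. A house or tenant is \emph{listed} for her if it arises in this way from one of her rings. The preferences are as follows.
\begin{itemize}
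\item A house-type agent has one indifference class of $R$-houses for each of her rings $R$, in her group's order. Next comes her own house, and last come all other houses. She has two classes of tenants. The better one consists of herself and her listed tenants.
\item A tenant-type agent has one indifference class of $R$-tenants for each of her rings $R$, in her group's order. Next comes the agent herself, and last come all other tenants. She has two classes of houses. The better one consists of her own house and her listed houses.
\end{itemize}
The two types are mirror images under reversing all arcs and rings. It therefore suffices to prove statements about both types for one of them.

Fix an RS $3$-stable allocation of such an instance. We do not assume that it is RS-IR. Let $f(P,Q)$ be the number of members of $P$ who receive a house owned by $Q$.

A house-type agent is \emph{content} with her ring $R$ if she has an $R'$-house for a ring $R'$ ranked above $R$, or if she has an $R$-house and a listed tenant. For tenant-type agents, exchange the roles of houses and tenants. A group \emph{closes} $R$ if all its members are content with $R$.

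\begin{lemma}\label{lem:close}
A house-type agent who does not keep her house has a listed house. A tenant-type agent who does not keep her house has a listed tenant. Every ring is closed by one of its groups.
\end{lemma}

\begin{proof}
An agent who violates one of the first two statements RS-blocks alone. Suppose that no group closes $R$, and choose from each group on $R$ a member who is not content with $R$. If she is of house type, then either her house is worse than the $R$-houses, or she has an $R$-house and a tenant from her lower class. In both cases, an $R$-house together with an $R$-tenant is strictly better under $\pref^{RS}$. The same holds for tenant type. So the at most three chosen agents RS-block by trading along $R$.
\end{proof}

\paragraph{Guards and relays}
A \emph{guarded group} $P$ has a private \emph{guard} $P^\circ$. This is a group of two agents, of the same type as $P$, whose only ring is $(P,P^\circ)$. The rings that $P$ ranks above $(P,P^\circ)$ are its \emph{input rings}, and those it ranks below are its \emph{output rings}. Every input ring is assigned an integer \emph{width} of at least $3$. The size of $P$ is one plus the total width of its input rings.

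A \emph{relay} is a guarded group with one input ring and at most one output ring. If its input ring has width $w$ and its output ring is an input ring of another guarded group, that output ring is given width $w-1$.

A ring is \emph{empty} if $f(P,Q)=0$ whenever $Q$ follows $P$ on it. A ring of width $w$ is \emph{full} if all these numbers equal $w$. For a guarded group $P$ of house type, let $a(P)$ count the members whose house comes from an input ring. Let $b(P)$ count those whose tenant comes from an input ring. For tenant type, exchange the two definitions.

\begin{lemma}\label{lem:guard}
Let $P$ be a guarded group of size $w+1$.
\begin{enumerate}
\item If $b(P)\ge w$, then $a(P)\ge b(P)$.
\item If all input rings of $P$ are full, then no member of $P$ has a house or a tenant from an output ring.
\item If $a(P)=0$, then $f(P,P^\circ)=f(P^\circ,P)=2$.
\item Let the input rings of $P$ be $(P_1,P),\ldots,(P_k,P)$, and let these be the output rings of relays $P_1,\ldots,P_k$ of the same type as $P$. If $a(P_r)=0$ for all $r$, then all these rings are full and $b(P_r)=0$ for all $r$.
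\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $P$ is of house type.

(i) At most one house of $P$ is left for the guard, so $P^\circ$ does not close $(P,P^\circ)$. Hence $P$ closes it, and $a(P)+f(P,P^\circ)=w+1$. By Lemma~\ref{lem:close}, each guard member whose house is taken lives in a house of $P$. Thus $f(P,P^\circ)\le f(P^\circ,P)\le w+1-b(P)$, which gives the claim.

(ii) Here $a(P)=b(P)=w$. The relations just obtained give $f(P,P^\circ)=f(P^\circ,P)=1$. This accounts for the house and the tenant of every member of $P$.

(iii) Since $|P|>2$ and $a(P)=0$, the group $P$ does not close $(P,P^\circ)$. So $P^\circ$ closes it, and both its members have listed houses and listed tenants.

(iv) Let $w_r$ be the width of $(P_r,P)$, so that $|P_r|=w_r+2$ and $\sum_r w_r=w$. By (iii), $f(P,P_r)\le w_r$. Hence $a(P)\le w$, and $P$ closes none of its input rings. So each $P_r$ closes its output ring. Exactly two of its members have guard houses and none has a house from its input ring, so $f(P_r,P)=w_r$. Now $b(P)=w$, and (i) forces $f(P,P_r)=w_r$ for all $r$. All houses of $P_r$ are then occupied by members of $P$ and $P_r^\circ$, so $b(P_r)=0$.
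\end{proof}

\paragraph{Negators and forks}
A \emph{wire} is a ring of two house-type relays that is the output ring of one and the input ring of the other. It has value $1$ if it is full, $0$ if it is empty, and $\bot$ otherwise. Our gadgets consist of disjoint sets of groups and are joined by wires.

A \emph{negator} is a single house-type relay between two wires. By parts (ii) and (iv) of Lemma~\ref{lem:guard}, it turns $1$ into $0$ and $0$ into $1$. It reduces the width by one.

A \emph{fork} consists of house-type relays $G,X,Y$ and the ring $(G,X,Y)$. This ring is the output ring of $G$ and the input ring of both $X$ and $Y$. The input ring of $G$ and the output rings of $X$ and $Y$ are wires. A fork reduces the width by two. It is the only gadget that uses a ring of three groups.

\begin{lemma}\label{lem:fork}
If the input wire of a fork has value $0$ or $1$, then both output wires have that value.
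\end{lemma}

\begin{proof}
The parts cited are those of Lemma~\ref{lem:guard}. Suppose that the input is full. By (ii), $a(Y)=f(Y,G)=0$. By (iv), the output wire of $Y$ is full and $b(Y)=0$. Since $a(X)=f(X,Y)=b(Y)$, part (iv) shows that the output wire of $X$ is full too.

Suppose that the input is empty and has width $w$, so that $|G|=w+1$ and $|X|=|Y|=w$. By (iii), $a(Y)=f(Y,G)\le w-1$, so $Y$ does not close $(G,X,Y)$. Nor does $X$, since $f(X,Y)=w$ would give $a(Y)\ge w$ by (i). Hence $G$ closes it, and $f(G,X)=w-1$. Applying (i) to $X$ and then to $Y$ gives
\[
w-1=f(G,X)\le f(X,Y)\le f(Y,G)\le w-1.
\]
The ring is full, so both outputs are empty by (ii).
\end{proof}

\paragraph{Converters}
Fix an integer $W\ge100$. A \emph{converter} attached to a house-type group $A$ with $|A|\ge W+5$ is a chain of rings
\[
(A,P_1),\quad(P_1,P_2),\quad(P_2,Q),\quad(Q,P_3),
\]
followed by an output wire of width $W$. The groups are as follows.
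\begin{itemize}
\item $A$ ranks $(A,P_1)$ last among its rings. This ring has width $|A|$.
\item $P_1$ and $P_2$ are tenant-type relays of sizes $|A|+1$ and $|A|$.
\item $Q$ is an unguarded tenant-type group of size $W+1$. It ranks $(P_2,Q)$ above $(Q,P_3)$, and the latter has width $W+1$.
\item $P_3$ is a house-type relay of size $W+2$.
\end{itemize}
For each relay, the earlier of its two rings in the chain is its input ring.

\begin{lemma}\label{lem:conv}
The group $A$ closes $(A,P_1)$. If $f(A,P_1)=0$, the converter outputs $0$. If $f(P_1,A)\ge W+5$, it outputs $1$.
\end{lemma}

\begin{proof}
The group $P_1$ cannot close $(A,P_1)$ because $|P_1|>|A|$. So $A$ closes it.

Let $f(A,P_1)=0$, that is, $a(P_1)=0$. By Lemma~\ref{lem:guard}(iv), $(P_1,P_2)$ is full. By Lemma~\ref{lem:guard}(ii), $(P_2,Q)$ is empty. Since $|P_3|>|Q|$, the ring $(Q,P_3)$ must be closed by $Q$. So every member of $Q$ has a tenant from $P_3$ and a listed house, which must also come from $P_3$. Thus $(Q,P_3)$ is full and the output is empty.

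Let $f(P_1,A)\ge W+5$. Then $f(P_1,P_2)\le|A|-W-4$. The listed tenants of $P_2$ come from $P_1$, $P_2^\circ$ and $Q$, so at most
\[
(|A|-W-4)+2+(W+1)=|P_2|-1
\]
members of $P_2$ have one. Hence $(P_2,Q)$ is closed by $Q$, and all tenants of $Q$ come from $P_2$. So $a(P_3)=f(P_3,Q)=0$, and the output is full by Lemma~\ref{lem:guard}(iv).
\end{proof}

\paragraph{The gate gadget}
One gadget serves for both kinds of gate. It has four input wires, each ending in a house-type relay. The output rings of these relays, called \emph{taps}, are rings of two groups. They are the four input rings of a guarded house-type group $J$, ranked in any order. The group $J$ has two output rings. The higher is $(J,L)$, where $L$ is an unguarded house-type group of size $W+5$. The lower is the first ring of a converter attached to $J$, with output wire $z$. A second converter is attached to $L$, with output wire $y$.

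\begin{lemma}\label{lem:gate}
Suppose that every tap has width at least $0.9W$.
\begin{enumerate}
\item At least one of $y$ and $z$ has value $0$.
\item If all four inputs are $0$, then $y=1$ and $z=0$.
\item If at least two inputs are $1$, then $y=0$.
\item If all four inputs are $1$, then $z=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P^J$ and $P^L$ be the first relays of the two converters. We use Lemma~\ref{lem:conv} throughout.

(i) If $J$ closes $(J,L)$, then $f(J,P^J)=0$ and $z=0$. If $L$ closes it, then $f(L,P^L)=0$ and $y=0$.

(ii) By Lemma~\ref{lem:guard}(iv), all taps are full. By Lemma~\ref{lem:guard}(ii), both output rings of $J$ are empty, so $z=0$. The group $L$ closes $(L,P^L)$, and none of its members has a house or tenant from $J$. So all their tenants come from $P^L$. Hence $f(P^L,L)=W+5$ and $y=1$.

(iii) Two taps are empty by Lemma~\ref{lem:guard}(ii). Each of the other two relays owns two more houses than the width of its tap. So the number of members of $J$ with a house from a tap, from $J^\circ$ or from $L$ is at most
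\[
(|J|-1-1.8W)+4+2+(W+5)<|J|.
\]
Hence $(J,L)$ is closed by $L$, and $y=0$ as in (i).

(iv) All taps are empty, and $J$ closes $(J,P^J)$. Since $|J^\circ|+|L|=W+7$, at least $|J|-(W+7)$ members of $J$ have a house from $P^J$. These members have listed tenants, of whom at most $W+7$ belong to $J^\circ$ or $L$. Thus
\[
f(P^J,J)\ge|J|-2(W+7)\ge1.6W-14\ge W+5,
\]
and $z=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Given a \textsc{Pure-Circuit} instance with $g$ gates, put $W=100g$ and create one gate gadget per gate. Represent the output node of a NOR gate by the wire $y$ of its gadget. Represent the two output nodes of a PURIFY gate by $z$ and by the output of a negator placed after $y$.

The gadget of a NOR gate receives two copies of the wire of each input node. The gadget of a PURIFY gate receives four copies of the wire of its input node. We produce the copies of a wire by a chain of at most $4g-1$ forks. Every unused wire ends in a house-type relay with no output ring. Each tap has width at least $W-1-2(4g-1)-1=W-8g\ge0.9W$. The instance has $O(g)$ groups of $O(g)$ agents each, and it can be built in polynomial time.

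Take any RS $3$-stable allocation, and give each node the value of its wire. By Lemma~\ref{lem:fork}, the values $0$ and $1$ are copied correctly. Parts (ii) and (iii) of Lemma~\ref{lem:gate} give the two rules for NOR.

Consider a PURIFY gate. Input $0$ gives $(y,z)=(1,0)$, and input $1$ gives $(y,z)=(0,1)$. In both cases $z$ and the negation of $y$ equal the input. For an arbitrary input, part (i) shows that one of the two outputs is in $\{0,1\}$. So the values solve the instance.
\end{proof}

\section{Pareto optimality}

We now combine stability with the two properties achieved by \citet{AL18}. The following is our main result.

\begin{proposition}\label{prop:main}
Consider responsive instances with arbitrary weak orders over houses and tenants.
\begin{enumerate}
\item Every instance has an allocation that is RS-IR, RS-PO and RS core stable.
\item An allocation that is RS-IR, RS-PO and RS $2$-stable can be computed in polynomial time.
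\item Finding an RS core stable allocation is PPAD-complete. So is finding an RS $k$-stable allocation, for every $k\ge3$. Both statements hold whether or not RS-IR and RS-PO are also required.
\end{enumerate}
\end{proposition}

The first lemma connects responsive instances with house-led preferences.

\begin{lemma}\label{lem:extend}
Given a responsive instance, one can construct house-led weak orders $\pref_i^*$ in polynomial time such that, for every $k\ge1$, each $k$-stable allocation under $\pref^*$ is RS-IR and RS $k$-stable.
\end{lemma}

\begin{proof}
Call an outcome $o$ \emph{acceptable} to $i$ if $o\pref_i^{RS}(e(i),i)$. Let $\pref_i^*$ order the acceptable outcomes by $\pref_i^H$, using $\pref_i^N$ to compare outcomes whose houses are tied. Put all other outcomes in one indifference class at the bottom.

To verify \eqref{eq:led}, let $(h',t')\pref_i^*(h,t)$. If $(h,t)$ is unacceptable, there is nothing to prove. Otherwise $(h',t')$ is acceptable and $h'\pref_i^H h$. Then $(h',t)$ is acceptable and $(h',t)\pref_i^*(h,t)$.

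Let $p$ be $k$-stable under $\pref^*$. No single agent blocks, so every $p[i]$ is acceptable and $p$ is RS-IR. If $o\succ_i^{RS}p[i]$, then $o$ is acceptable and $o\succ_i^*p[i]$. So every coalition that RS-blocks $p$ also blocks it under $\pref^*$.
\end{proof}

The second lemma uses the bipartite graph of \citet[Lemma~1]{AL18}, with weights added.

\begin{lemma}\label{lem:po}
Given an allocation $p$, one can compute in polynomial time an RS-PO allocation $q$ with $q[i]\pref_i^{RS}p[i]$ for all $i$. If $p$ is RS-IR or RS $k$-stable, then so is $q$.
\end{lemma}

\begin{proof}
Join agent $i$ to house $e(j)$ if $e(j)\pref_i^H p(i)$ and $i\pref_j^N p^{-1}(e(j))$. The perfect matchings are exactly the allocations that every agent weakly RS-prefers to $p$, and $p$ is one of them. Give the edge between $i$ and $e(j)$ the weight
\[
|\{h\in H:e(j)\pref_i^H h\}|+|\{t\in N:i\pref_j^N t\}|.
\]
Let $q$ be a perfect matching of maximum weight. An RS Pareto improvement on $q$ would be a heavier perfect matching, so $q$ is RS-PO. By transitivity, RS-IR is preserved, and every coalition that RS-blocks $q$ also RS-blocks $p$.
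\end{proof}

This also gives a test for RS-PO: the allocation $p$ is RS-PO exactly when it has maximum weight in this graph.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Construct $\pref^*$ by Lemma~\ref{lem:extend}. Take a core stable allocation for $\pref^*$ from Proposition~\ref{prop:exist}, and apply Lemma~\ref{lem:po}. As core stability is $n$-stability, the result is RS-IR, RS-PO and RS core stable. This proves (i) and all membership claims in (iii). Using Proposition~\ref{prop:pairs} in place of Proposition~\ref{prop:exist} proves (ii). A solution to any problem in (iii) is RS $3$-stable, so hardness follows from Proposition~\ref{prop:hard}.
\end{proof}

\section{Predominant Preferences}

Let $\pref_i^H$ and $\pref_i^N$ be weak orders. We call $\pref_i$ \emph{house-predominant with ties} if it compares outcomes by $\pref_i^H$ and, when the houses are tied, by $\pref_i^N$. Exchanging the two components defines \emph{tenant-predominant with ties}. When the primary rankings are strict, TTC or its mirror image finds a core stable and Pareto optimal allocation \citep{AL18,KM23}. With ties, such an allocation still exists, but the complexity changes.

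\begin{proposition}
Suppose that all preferences are house-predominant with ties, or that all are tenant-predominant with ties. Then a core stable and Pareto optimal allocation exists. On either domain, finding a core stable allocation is PPAD-complete.
\end{proposition}

\begin{proof}
Reversing all arcs exchanges the two domains, so consider the first. If $(h',t')\pref_i(h,t)$, then $h'\pref_i^H h$, and hence $(h',t)\pref_i(h,t)$. The preferences are therefore house-led, and Proposition~\ref{prop:exist} gives a core stable allocation and membership in PPAD. Pareto improvements preserve core stability, and finitely many of them lead to a Pareto optimal allocation.

For hardness, note that $o\succ_i^{RS}o'$ implies $o\succ_i o'$. So a core stable allocation is RS core stable for the underlying weak orders, and Proposition~\ref{prop:hard} applies.
\end{proof}

\section{Conclusions}

Under the responsive set extension, individual rationality and Pareto optimality are always compatible with core stability. The computational cost depends on the size of the coalitions that may block: the problem is polynomial for at most two agents and PPAD-complete for three or more.

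Our reduction uses large indifference classes. Does the problem remain hard when each agent has a bounded number of acceptable houses and tenants? We have also made no claims about incentives. It would be interesting to identify domains with ties in both rankings on which an RS core stable allocation can be selected by a strategyproof mechanism.

\end{document}
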